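# Projected solutions with unbounded constraint maps: exact conditions on the range

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani, Giuli and Latini (Comput Manag Sci 20:9, 2023) proved the existence of projected solutions of quasiequilibrium problems on a closed convex set $C\subseteq\mathbb R^n$ when the constraint map has bounded range. We determine how far this assumption can be weakened for locally bounded maps, keeping their other hypotheses. All problems with range in a set $D$ are solvable if and only if $D$ contains no path whose Euclidean projection onto $C$ tends to infinity. For convex $D$, this means that the projection of $D$ is bounded when $C$ is polyhedral or $n\le2$, but it is strictly weaker for every pointed nonpolyhedral cone. For the second-order cone in $\mathbb R^3$, it is equivalent to no Borel condition on closed convex $D$. For generalized Nash games with continuous losses, quasiconvex in the player's own variable, we give the exact condition on convex bounds for the ranges, for every pattern of dependence among the constraints.

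**Keywords** Quasiequilibrium problem · Projected solution · Unbounded constraint map · Generalized Nash equilibrium problem · Coanalytic set

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be a nonempty closed convex set with Euclidean projection $p_C$. Given $K:C\rightrightarrows\mathbb R^n$ and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$, a point $\bar x\in C$ is a projected solution of the quasiequilibrium problem if

$$\exists\,\bar y\in K(\bar x)\text{ with }\bar x=p_C(\bar y)\text{ s.t. } f(\bar y,z)\ge0,\quad\forall z\in K(\bar x).$$

The notion is due to Aussel et al. (2016) for quasivariational inequalities and games, and to Cotrina and Zúñiga (2019) in this form. The existence theorem of Cotrina and Zúñiga needs both $C$ and $K(C)$ to be bounded. Castellani et al. (2023) removed the first requirement. The second is still present in the results on noncompact strategy sets of Calderón and Cotrina (2023) and Sultana and Valecha (2023). For classical solutions, unbounded constraints are usually handled by coercivity conditions involving $f$, as in Cotrina et al. (2019).

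We ask for the weakest assumption on the range alone that can replace boundedness. Section 3 gives the answer for locally bounded constraint maps. Section 4 shows that, for convex ranges, the answer is elementary when $C$ is a polyhedron, and is not even Borel when $C$ is a pointed cone with uncountably many extreme rays. Section 5 treats quasivariational inequalities, quasioptimization and generalized Nash games. For games the answer also involves the cycles of a directed graph. In particular, there are a strategy set and a range which, when common to all players, guarantee existence for two players but not for three.

## 2 Preliminaries

Throughout, $C$ is nonempty, closed and convex. The map $p_C$ is nonexpansive, and $x=p_C(y)$ is the only point of $C$ such that

$$\langle y-x,z-x\rangle\le0,\quad\forall z\in C.\tag{1}$$

We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{fix}$ for convex hull, closure and fixed point set. A set-valued map is *locally bounded* if it sends bounded sets to bounded sets. A *path* is a continuous map defined on $[0,\infty)$.

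We use the following standard facts.

- A lower semicontinuous map from a metric space to $\mathbb R^n$ with nonempty convex values, not necessarily closed, has a continuous selection (Michael 1956, Theorem 3.1‴). A continuous selection given on a closed subset extends to the whole space, since prescribing it preserves lower semicontinuity.
- The intersection of a lower semicontinuous map with a map having open graph is lower semicontinuous.
- An infinite, connected, locally finite graph contains an infinite sequence of distinct vertices, each adjacent to the next (König's lemma).

The first lemma is known from gradient projection methods; see for instance Toint (1988).

**Lemma 1** *If $0\in C$ and $\lambda\in[0,1]$, then $\|p_C(\lambda y)\|\le\|p_C(y)\|$ for all $y$.*

*Proof* Put $x=p_C(y)$ and $x'=p_C(\lambda y)$. Adding $\lambda\langle y-x,x'-x\rangle\le0$ and $\langle\lambda y-x',x-x'\rangle\le0$ gives $\langle\lambda x-x',x-x'\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|x'\|-\|x\|)(\|x'\|-\lambda\|x\|)\le0$. □

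The second lemma is a version of the continuation principle of Leray and Schauder (1934).

**Lemma 2** *Let $\varphi:\mathbb R^n\to\mathbb R^n$ be continuous and without fixed points, and let*
$$A=\{a: a=\lambda\varphi(a)\text{ for some }\lambda\in[0,1]\}.$$
*There is a sequence $a^k\in A$ with $\|a^k\|\to\infty$ and $\|a^{k+1}-a^k\|\le2$ such that, for every $w\in[a^k,a^{k+1}]$, the point $\varphi(w)$ is within distance $1$ of $\varphi(a^k)$ or of $\varphi(a^{k+1})$.*

*Proof* The set $A$ is closed and contains $0$. Around each $a\in A$ take an open ball of radius at most $1$ on which $\|\varphi-\varphi(a)\|\le1$. For each integer $j\ge0$, cover the compact set $A\cap\{j\le\|a\|\le j+1\}$ by finitely many of these balls with centres in it. The intersection graph of all the chosen balls is locally finite. Consider the component of a ball containing $0$.

Suppose that this component is finite, and let $\Omega$ be the union of its balls. The other balls miss $\Omega$, so $A\cap\Omega$ is compact. Take a continuous $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $A\cap\Omega$ and to $0$ outside $\Omega$. By Brouwer's theorem, the bounded map $\chi\varphi$ has a fixed point $w$, and $w\in A$. If $w\notin\Omega$, then $w=0\in\Omega$, which is absurd. Hence $\chi(w)=1$ and $\varphi(w)=w$, a contradiction.

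So the component is infinite, and König's lemma gives a chain of distinct balls. Their centres have the required properties, because the segment between the centres of two intersecting balls lies in their union. □

## 3 Existence of projected solutions

Put $\widehat K=K\circ p_C$ and $F(y)=\{z\in\mathbb R^n:f(y,z)<0\}$.

**Definition 1** The quasiequilibrium problem is *admissible* if

(i) $K$ is lower semicontinuous and locally bounded, with nonempty convex values;

(ii) $\operatorname{fix}\widehat K$ is closed;

(iii) $f(y,y)\ge0$ on $\operatorname{fix}\widehat K$;

(iv) the restriction of $F\cap\widehat K$ to $\operatorname{fix}\widehat K$ is lower semicontinuous and convex-valued.

These are the hypotheses of Theorem 2 in Castellani et al. (2023), with local boundedness in place of the boundedness of $K(C)$. Given (i), condition (iv) holds if $f$ is upper semicontinuous on $K(C)\times\mathbb R^n$ and quasiconvex in its second variable.

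**Definition 2** A path $\gamma$ in $\mathbb R^n$ is an *escape path* for $C$ if $\|p_C(\gamma(t))\|\to\infty$ as $t\to\infty$.

**Theorem 1** *For a nonempty set $D\subseteq\mathbb R^n$, the following are equivalent:*

(a) *every admissible problem with $K(C)\subseteq D$ has a projected solution;*

(b) *for every continuous $g:C\to D$, the map $p_C\circ g$ has a fixed point;*

(c) *$D$ contains no escape path for $C$.*

*Proof* (a)⇒(b). Take $K(x)=\{g(x)\}$ and $f=0$.

(b)⇒(c). Let $\gamma$ be an escape path in $D$. Choose $t_0<t_1<\cdots$ such that $\|p_C(\gamma(t))\|>k+1$ for $t\ge t_k$. Let $\xi$ be the piecewise affine function with $\xi(k)=t_k$. Then $g(x)=\gamma(\xi(\|x\|))$ satisfies $\|p_C(g(x))\|>\|x\|$ on $C$, so (b) fails.

(c)⇒(a). After translating the data, assume $0\in C$. Suppose that an admissible problem with range in $D$ has no projected solution.

We begin with the selection argument of Castellani et al. (2023). The map $F\cap\widehat K$ has nonempty values on the closed set $\operatorname{fix}\widehat K$. It therefore has a continuous selection there, which extends to a continuous selection $\varphi:\mathbb R^n\to D$ of $\widehat K$. A fixed point $y$ of $\varphi$ would lie in $\operatorname{fix}\widehat K$ and satisfy $f(y,y)<0$, so $\varphi$ has none.

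Take $a^k=\lambda_k\varphi(a^k)$ from Lemma 2. We have $\|\varphi(a^k)\|\ge\|a^k\|\to\infty$ and $\varphi(a^k)\in K(p_C(a^k))$. Local boundedness forces $\|p_C(a^k)\|\to\infty$, and Lemma 1 gives

$$\|p_C(\varphi(a^k))\|\ge\|p_C(a^k)\|\to\infty.$$

Let $w$ be the polygonal path through the points $a^k$. By the last property in Lemma 2 and the nonexpansiveness of $p_C$, the path $\varphi\circ w$ is an escape path in $D$. This contradicts (c). □

**Remark 1** Taking $D=K(C)$, an admissible problem is solvable whenever $p_C(K(C))$ is bounded. This already contains Theorem 2 in Castellani et al. (2023). The implication (b)⇒(c) adapts the classical device of pushing points along a closed ray (Klee 1955).

**Remark 2** Local boundedness cannot be omitted. For $C=\{0\}\subseteq\mathbb R$, $K(0)=\mathbb R$ and $f(y,z)=z-y$, there is neither an escape path nor a projected solution.

## 4 Convex ranges

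An unbounded convex set contains a half-line. One might therefore expect that, for convex $D$, condition (c) says only that $p_C(D)$ is bounded. We first give two cases where this is true.

**Proposition 1** *Let $D$ be convex, and assume that $C$ is polyhedral or that $n\le2$. Then $D$ contains no escape path if and only if $p_C(D)$ is bounded.*

*Proof* One implication is trivial. For the other, take $y^k\in D$ such that $x^k=p_C(y^k)$ satisfies $\|x^k\|\to\infty$.

If $C$ is polyhedral, $\mathbb R^n$ is a finite union of convex polyhedra on each of which $p_C$ is affine. Along a subsequence, all $y^k$ lie in one of them and one coordinate of $x^k$ tends to $+\infty$ or to $-\infty$. The polygonal path through these points escapes. This also covers $n=1$.

Let $n=2$. Passing to a subsequence and rotating, assume that $x^k/\|x^k\|\to e_1$ and that $x^k_1$ increases strictly. Put $v^k=y^k-x^k$. Since $e_1$ is a recession direction of $C$, (1) gives $v_1^k\le0$. If $v^k_2=0$ and $k$ is large, then (1), applied to a fixed $z\in C$, gives $v^k=0$. If this happens infinitely often, the polygonal path through the corresponding $y^k$ lies in $C\cap D$ and escapes. Otherwise, after a reflection and a further extraction, $v_2^k>0$ for all $k$.

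Fix $R>0$. For large $k$, every $z\in C$ with $\|z\|\le R$ satisfies $z_1<x_1^k$ and $\langle x^{k+1}-z,x^k-z\rangle>0$. Let $q\in[z,x^{k+1}]$ have $q_1=x_1^k$. Then $x^k=q+se_2$, and (1) at $x^k$ gives $s\ge0$. Since $q-z$ is a positive multiple of $x^{k+1}-z$,

$$\langle v^{k+1},x^k-z\rangle=\langle v^{k+1},q-z\rangle+sv_2^{k+1}\ge0.$$

Also $\langle v^k,x^k-z\rangle\ge0$. Hence $\langle y-z,x^k-z\rangle>0$ for $y=y^k$ and $y=y^{k+1}$, and so on the whole segment between them. By (1), no point of this segment projects to $z$. As $R$ is arbitrary, the polygonal path through the $y^k$ escapes. □

For other cones the situation is different. We equip the nonempty closed convex subsets of $\mathbb R^n$ with the Effros σ-algebra, generated by the sets $\{D:D\cap V\ne\emptyset\}$ with $V$ open. This is a standard Borel space. A subset of such a space is *analytic* if it is a Borel image of a standard Borel space, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic set is a preimage of it under a Borel map. In that case it is not analytic, and in particular not Borel.

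A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. Trees form a closed subset of a countable power of $\{0,1\}$, and those without an infinite branch form a complete coanalytic set (Kechris 1995, Sections 27.A and 32.B). We write $|s|$ for the length of a sequence $s$, and $C^\circ$ for the polar cone of $C$.

**Theorem 2** *Let $C$ be a pointed closed convex cone, and let $\mathcal G$ be the family of nonempty closed convex sets $D$ satisfying the conditions of Theorem 1.*

(a) *$\mathcal G$ contains a set with unbounded projection onto $C$ if and only if $C$ is not polyhedral.*

(b) *If $C$ has uncountably many extreme rays, then $\mathcal G$ is complete coanalytic. Moreover, every analytic subfamily of $\mathcal G$ omits some $D\in\mathcal G$ whose recession cone is $C^\circ$.*

*Proof* By Proposition 1 we may assume that $C$ is not polyhedral.

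*Step 1: slices.* Choose $e$ with $\langle e,\cdot\rangle>0$ on $C\setminus\{0\}$. The base $Q=\{x\in C:\langle e,x\rangle=1\}$ is compact and convex. Put

$$\mu(y)=\max_{x\in Q}\langle x,y\rangle,\qquad S(y,k)=\{x\in Q:\langle x,y\rangle>k\}.$$

From (1), $\|p_C(y)\|=\max\{\langle x,y\rangle:x\in C,\ \|x\|\le1\}$. So $\|p_C(y)\|$ and $\max\{\mu(y),0\}$ are comparable up to positive constant factors. In particular, a path escapes exactly when $\mu\to+\infty$ along it.

Let $q$ be an extreme point of $Q$, let $V\ni q$ be relatively open in $Q$, and let $k>0$. Then there is $v$ such that

$$q\in S(v,k)\subseteq S(v,0)\subseteq V.\tag{2}$$

This is Choquet's lemma on slices. Indeed, the compact set $\operatorname{co}(Q\setminus V)$ misses $q$, so some affine function is negative on it and positive at $q$. On $Q$ this function has the form $\langle v,\cdot\rangle$, and we rescale $v$.

*Step 2: trees.* Let $T$ be a tree whose nonempty nodes $s$ carry vectors $v_s$. Put $S_s=S(v_s,0)$ and $S_\emptyset=Q$. Assume that

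- each $S_s$ is nonempty, and distinct children of a node have disjoint slices;
- $S_u\subseteq S(v_s,|s|)$ whenever $u$ is a child of $s\ne\emptyset$.

Incomparable nodes then have disjoint slices. Define

$$D_T=\operatorname{cl}\operatorname{co}\big(C^\circ\cup\{v_s:\emptyset\ne s\in T\}\big).$$

For $x\in Q$ and $y\in D_T$ we have

$$\langle x,y\rangle\le\sup\big(\{0\}\cup\{\langle x,v_s\rangle:\emptyset\ne s\in T\}\big).\tag{3}$$

We claim that *$D_T$ contains an escape path if and only if $T$ has an infinite branch.*

Let $s_1,s_2,\dots$ be a branch, with $|s_k|=k$. A point of $S_{s_{k+2}}$ has scalar product greater than $k$ with both $v_{s_k}$ and $v_{s_{k+1}}$. So $\mu>k$ on $[v_{s_k},v_{s_{k+1}}]$, and the polygonal path through these vectors escapes.

Conversely, let $\gamma$ be an escape path in $D_T$. Choose increasing $t_k$ with $\mu(\gamma(t))>k$ for $t\ge t_k$, and put

$$X_k=\bigcup_{t\ge t_k}S(\gamma(t),k),\qquad k\ge1.$$

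These sets are nonempty and decreasing. They are connected, because each $S(\gamma(t),k)$ is nonempty and convex and meets $S(\gamma(t'),k)$ for $t'$ near $t$.

Suppose that $X_k\subseteq S_s$ for some $s\in T$, as is the case for the root. Increase $k$ so that $k\ge\mu(v_u)$ for every nonempty initial segment $u$ of $s$, including $s$ itself. By (3), each $x\in X_k$ satisfies $\langle x,v_u\rangle>k$ for some $u\in T$. This $u$ is comparable with $s$, since $x\in S_u\cap S_s$, and so it extends $s$ strictly. Thus $X_k$ is covered by the slices of the children of $s$ in $T$. These are disjoint and relatively open, so one of them contains $X_k$. Repeating the argument produces an infinite branch.

*Step 3: proof of (a).* The base $Q$ has infinitely many extreme points. Hence there are pairwise disjoint relatively open sets $V_1,V_2,\dots$, each containing one. By (2), choose $v_k$ with $S(v_k,0)\subseteq V_k$ and $\mu(v_k)>k$. Let $T$ consist of the sequences of length at most one. Then $p_C(D_T)$ is unbounded, and $D_T\in\mathcal G$ by Step 2.

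*Step 4: proof of (b).* Give the space of paths the topology of locally uniform convergence. The pairs $(D,\gamma)$ such that $\gamma$ is an escape path in $D$ form a Borel set, since both requirements can be tested at rational times. Thus $\mathcal G$ is coanalytic.

Let $E$ be the set of extreme points of $Q$ all of whose neighbourhoods contain uncountably many extreme points. It contains all but countably many extreme points. So a relatively open set that meets $E$ meets it in an infinite set, and contains infinitely many disjoint relatively open sets meeting $E$. Using (2) recursively, we can therefore attach vectors $v_s$ to all nonempty finite sequences so that the assumptions of Step 2 hold and

$$S(v_s,|s|)\cap E\ne\emptyset,\qquad\operatorname{diam}S_s\le1/|s|.$$

With these vectors fixed, $T\mapsto D_T$ is Borel, because $\{T:D_T\cap V\ne\emptyset\}$ is open for open $V$. By Step 2, $D_T\in\mathcal G$ exactly when $T$ has no infinite branch. Hence $\mathcal G$ is complete, and no analytic subfamily of $\mathcal G$ contains all these sets $D_T$.

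It remains to compute their recession cones. Every vector of $C^\circ$ is a recession direction of $D_T$. A point $x$ in the relative interior of $Q$ has positive distance from $E$, and lies in at most one slice of each level. So it lies in finitely many slices, and the supremum in (3) is finite. Therefore $\langle x,u\rangle\le0$ for every recession direction $u$ of $D_T$. Such points $x$ are dense in $Q$, so $u\in C^\circ$. □

**Example 1** Let $C=\{x\in\mathbb R^3:x_3\ge\sqrt{x_1^2+x_2^2}\}$, with $Q$ the unit disc at height $1$. For $k\ge1$ put $\delta_k=2^{-k-2}$ and

$$v_k=\frac{k}{1-\cos\delta_k}\,(\cos4\delta_k,\ \sin4\delta_k,\ -\cos\delta_k),\qquad D=\operatorname{cl}\operatorname{co}\big((-C)\cup\{v_k:k\ge1\}\big).$$

The slices $S(v_k,0)$ are the circular segments over the disjoint arcs $(3\delta_k,5\delta_k)$, and $\mu(v_k)=k$. So $p_C(D)$ is unbounded, while $D$ contains no escape path. The map

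$$K(x)=\{y\in D:\|y\|\le e^{\|x\|}\}$$

is continuous with nonempty compact convex values, and $C$, $K(C)$ and $p_C(K(C))$ are all unbounded. By Theorem 1, a projected solution exists for every upper semicontinuous $f$ that is quasiconvex in its second variable and nonnegative on the diagonal. No coercivity is needed.

**Remark 3** Boundedness of $D$ and boundedness of $p_C(D)$ are Borel conditions on $D$. For the cones in Theorem 2(b), every Borel sufficient condition on $D$ misses some valid range, and so can be strictly improved. Recession directions do not decide the question either, since the sets $D_T$ of Step 4 have the same recession cone whether or not they belong to $\mathcal G$. By Proposition 1, three is the least dimension in which this can happen.

## 5 Three special cases

### 5.1 Generalized quasivariational inequalities

Given $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$, a projected solution is a point $\bar x=p_C(\bar y)$ with $\bar y\in K(\bar x)$ such that some $y^*\in\Phi(\bar y)$ satisfies $\langle y^*,z-\bar y\rangle\ge0$ for all $z\in K(\bar x)$.

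**Theorem 3** *Let $D\ne\emptyset$. Consider the problems in which $K(C)\subseteq D$, the map $K$ satisfies* (i) *and* (ii), *and $\Phi$ is upper semicontinuous on $K(C)$ with nonempty compact convex values. All of them have a projected solution if and only if $D$ contains no escape path.*

*Proof* For sufficiency, we follow Castellani et al. (2023) and put $f(y,z)=\max_{y^*\in\Phi(y)}\langle y^*,z-y\rangle$ for $y\in K(C)$, and $f=0$ elsewhere. This function is upper semicontinuous on $K(C)\times\mathbb R^n$, convex in $z$ and zero on the diagonal. Theorem 1 gives $\bar x$ and $\bar y$, and Sion's minimax theorem on $\Phi(\bar y)\times K(\bar x)$ gives $y^*$. For necessity, take $\Phi=\{0\}$ and use Theorem 1(b). □

### 5.2 Quasioptimization

Given $h:\mathbb R^n\to\mathbb R$, a projected solution is a point $\bar x=p_C(\bar y)$ such that $\bar y$ minimizes $h$ over $K(\bar x)$.

**Theorem 4** *Let $D\ne\emptyset$. Consider the problems in which $K(C)\subseteq D$, the map $K$ satisfies* (i) *and* (ii), *and $h$ is continuous and quasiconvex. All of them have a projected solution if and only if $D$ contains no escape path.*

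*Proof* Apply Theorem 1 with $f(y,z)=h(z)-h(y)$. For necessity, take $h=0$ and use Theorem 1(b). □

For bounded $D$, these two results are Theorems 3 and 4 in Castellani et al. (2023).

### 5.3 Generalized Nash games

Each player $i\in\{1,\dots,m\}$ has a nonempty closed convex set $C_i\subseteq\mathbb R^{n_i}$. Put $C=\prod_iC_i\subseteq\mathbb R^N$, so that $p_C$ acts blockwise. Player $i$ also has a constraint map $K_i:C\rightrightarrows\mathbb R^{n_i}$ and a loss $\theta_i:\mathbb R^N\to\mathbb R$. Put $K=\prod_iK_i$. A projected solution is a point $\bar x=p_C(\bar y)$ such that each $\bar y_i$ minimizes $\theta_i(\cdot,\bar y_{-i})$ over $K_i(\bar x)$.

Fix nonempty convex sets $D_i\subseteq\mathbb R^{n_i}$ and a directed graph $G$ on the players. Cycles are directed, and loops are allowed and count as cycles. The game is *admissible* if

- each $K_i$ is lower semicontinuous and locally bounded, with nonempty convex values contained in $D_i$;
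- $K_i(x)$ depends only on those $x_j$ for which $j\to i$ is an arc of $G$;
- $\operatorname{fix}(K\circ p_C)$ is closed;
- each $\theta_i$ is continuous, and quasiconvex in the variable of player $i$.

We say that player $i$ *can escape* if $D_i$ contains an escape path for $C_i$. Let $U$ be the set of players for which $p_{C_i}(D_i)$ is unbounded, and let $G[U]$ be the subgraph induced on $U$. By Example 1, a player in $U$ may be unable to escape.

To build games without solutions, we let each player in $U$ act as a clock that runs slightly fast. If the player cannot escape, the clock may fail, but only during short windows that we can prescribe.

**Lemma 3** *Let $D$ be convex with $p_C(D)$ unbounded, and let $1<t_1<t_2<\cdots$ satisfy $t_{k+1}-t_k>2$. There are continuous maps $\eta:[0,\infty)\to D$ and $\tau:C\to[0,\infty)$ such that $h=\tau\circ p_C\circ\eta$ satisfies*

$$h(t)\le t+4\ \text{ for all }t,\qquad h(t)\ge t+1\ \text{ for }t\notin\bigcup_{k\ge1}(t_k-1,t_k+1).$$

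*If $D$ contains an escape path, they can be chosen so that both inequalities hold for all $t$.*

*Proof* We take $\tau(x)=\psi(\|x\|)$ with $\psi$ continuous and nondecreasing.

First let $\gamma$ be an escape path in $D$, and put $r(s)=\|p_C(\gamma(s))\|$. Starting from $s_0=\rho_0=0$, set $\rho_{k+1}=1+\max_{[0,s_k]}r$ and choose $s_{k+1}>s_k$ with $r\ge\rho_{k+1}$ on $[s_{k+1},\infty)$. Note that $\rho_{k+1}\ge\rho_k+1$. Let $\xi$ and $\psi$ be piecewise affine with $\xi(k)=s_k$ and $\psi(\rho_k)=k+2$, and put $\eta=\gamma\circ\xi$. For $t\in[k,k+1]$ we have $\rho_k\le r(\xi(t))\le\rho_{k+2}$. Hence $t+1\le k+2\le h(t)\le k+4\le t+4$.

In the general case, put $t_0=-1$. We construct $\eta$ on $[-2,\infty)$, together with strictly increasing affine functions $\ell_k$ on $[t_k,t_{k+1}]$, $k\ge0$, such that

$$\|p_C(\eta(t))\|\le\ell_k(t_k+1)\quad\text{on }[t_k-1,t_k+1],\tag{4}$$

$$\ell_k(t-1)\le\|p_C(\eta(t))\|\le\ell_k(t+1)\quad\text{on }[t_k+1,t_{k+1}-1].\tag{5}$$

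We also require $\ell_k(t_k)>R_k+1$, where $R_0=0$ and $R_k=\ell_{k-1}(t_k)$ for $k\ge1$.

Choose $\eta(-2)\in D$ arbitrarily, and suppose that $y=\eta(t_k-1)$ is defined. Take $y'\in D$ with $\|p_C(y')\|>\max\{R_k+2,\|p_C(y)\|\}$. On $[0,1]$ consider the Lipschitz functions

$$r(s)=\|p_C(y+s(y'-y))\|,\qquad\bar r(s)=\max_{[0,s]}r.$$

Since $\bar r(1)>\max\{R_k+2,\bar r(0)\}$, the derivative of $\bar r$ is positive on a subset of $\{\bar r>R_k+2\}$ of positive measure. Choose $s^*\in(0,1)$ in this subset at which $r$ is also differentiable. Then $r(s^*)=\bar r(s^*)$, for otherwise $\bar r$ would be constant near $s^*$. Thus $s^*$ minimizes $\bar r-r$, and $c=r'(s^*)=\bar r'(s^*)>0$.

Put $\eta(t)=y+s(t)(y'-y)$, where $s(t)$ increases affinely from $0$ to $s^*$ on $[t_k-1,t_k+1]$ and equals $s^*+\delta(t-t_k-1)$ on $[t_k+1,t_{k+1}-1]$. Put

$$\ell_k(t)=r(s^*)+c\delta(t-t_k-1).$$

Then (4) holds. For small $\delta>0$ we have $s(t)\le1$ and $\ell_k(t_k)>R_k+1$. Moreover, $r(s(t))-\ell_k(t)=o(\delta)$ uniformly on the second interval. For small $\delta$ this error is at most $c\delta$ in absolute value, which is (5).

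Finally, define $\psi(\ell_k(t))=t+2$ for $t\in[t_k,t_{k+1}]$, and extend $\psi$ continuously by constants on the remaining intervals of $[0,\infty)$. By (5), $t+1\le h(t)\le t+3$ outside the windows. By (4), $h(t)\le t_k+3\le t+4$ in the window around $t_k$. □

**Theorem 5** *The following are equivalent:*

(a) *every admissible game has a projected solution;*

(b) *each strongly connected component of $G[U]$ that contains a cycle has a player who lies on all of its cycles and cannot escape.*

*If* (b) *fails, there is a counterexample with zero losses and continuous single-valued constraints.*

*Proof* (b)⇒(a). Translate the data so that $0\in D_i$ for all $i$. Suppose that an admissible game has no projected solution. On $Z=\operatorname{fix}\widehat K$, the maps

$$B_i(y)=\{z\in K_i(p_C(y)):\theta_i(z,y_{-i})<\theta_i(y)\}$$

are lower semicontinuous and convex-valued. The sets $Z_i=\{y\in Z:B_i(y)\ne\emptyset\}$ form a relatively open cover of $Z$. Take continuous selections $g_i$ of $B_i$ on $Z_i$ and a subordinate partition of unity $(\alpha_i)$. The map with components

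$$y_i+\alpha_i(y)\,(g_i(y)-y_i),$$

read as $y_i$ outside $Z_i$, is a continuous selection of $\widehat K$ on $Z$ without fixed points. Extend it to a continuous selection $\varphi$ of $\widehat K$ on $\mathbb R^N$. Then $\varphi$ has no fixed points.

Take $a^k=\lambda_k\varphi(a^k)$ from Lemma 2 and put $x^k=p_C(a^k)$. By convexity $a_i^k\in D_i$, so $(x_i^k)_k$ is bounded for $i\notin U$. Since $\|a^k_i\|\le\|\varphi_i(a^k)\|$, local boundedness gives the following rule.

(∗) *If $x^k_j$ is bounded on a set of indices $k$ for every $j\to i$, then $a_i^k$ and $x_i^k$ are bounded on that set.*

Order the strongly connected components of $G[U]$ so that arcs between them go forward. We show by induction that $(x_j^k)_k$ is bounded for every $j$ in each component $\Sigma$. At each stage, this is already known for all predecessors outside $\Sigma$. If $\Sigma$ has no cycle, it is a single player without a loop, and (∗) applies.

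Otherwise, let $i\in\Sigma$ be the player given by (b). Consider any set of indices on which $x_i^k$ is bounded. As $\Sigma\setminus\{i\}$ has no cycle, we can apply (∗) to its players in a topological order, and then to $i$. This shows that

$$a_i^k\text{ is bounded on every set of indices on which }p_{C_i}(a_i^k)\text{ is bounded.}\tag{6}$$

Suppose that $(a_i^k)_k$ is unbounded. Partition $\mathbb R^{n_i}$ into the cubes of the unit grid, and join two cubes if they contain consecutive terms of this sequence. The visited cubes form an infinite, connected, locally finite graph. By König's lemma there are terms $b^1,b^2,\dots$ of the sequence with $\|b^l\|\to\infty$ and $\sup_l\|b^{l+1}-b^l\|<\infty$. By (6), $\|p_{C_i}(b^l)\|\to\infty$. The polygonal path through the $b^l$ is then an escape path in $D_i$, contrary to the choice of $i$.

So $(a^k_i)_k$ is bounded, and (∗) bounds the rest of $\Sigma$. This completes the induction. Now $(x^k)$ is bounded, hence so is $(a^k)$ by (∗), which contradicts Lemma 2.

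(a)⇒(b). Suppose that (b) fails. Then some component $\Sigma$ contains a cycle, and each of its players who cannot escape is avoided by some cycle of $\Sigma$.

For $i\in\Sigma$, apply Lemma 3 to $(C_i,D_i)$ to get $\eta_i$, $\tau_i$ and $h_i$. Use no windows if $i$ can escape. Otherwise use the windows centred at $(4m+2)(i+km)$, $k\ge0$. Points in windows of different players are then more than $4m$ apart. Define

$$u_i(x)=\max\{\tau_j(x_j):j\in\Sigma,\ j\to i\},\qquad K_i(x)=\{\eta_i(u_i(x))\}.$$

For $i\notin\Sigma$, let $K_i$ be a constant singleton in $D_i$. Let all losses be zero. This game is admissible.

Suppose that $x$ is a projected solution. For $i\in\Sigma$ put $z_i=\tau_i(x_i)=h_i(u_i(x))$, and let

$$z^*=\max_{i\in\Sigma}z_i,\qquad H=\{i\in\Sigma:z_i\ge z^*-4m\}.$$

Since $h_i(t)\le t+4$, every $i\in\Sigma$ has a predecessor $j\in\Sigma$ with $z_j\ge z_i-4$. Going back $m$ steps from a maximizer, we stay in $H$ and repeat a player. So $H$ contains a cycle.

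The interval $[z^*-4m,z^*]$ meets the windows of at most one player, whom we call exceptional. Let $j\to i$ be an arc in $\Sigma$ with $j\in H$ and $i$ not exceptional. Then $u_i(x)\in[z_j,z^*]$ lies outside the windows of $i$, so

$$z_i\ge z_j+1.\tag{7}$$

By (7), every cycle in $H$ passes through an exceptional player. Hence such a player $v$ exists and belongs to $H$. Using (7) again, every arc of $\Sigma$ that starts in $H$ ends in $H$. By strong connectedness, $H=\Sigma$. But $v$ has windows and so cannot escape, and therefore some cycle of $\Sigma=H$ avoids $v$. This is a contradiction. □

In Castellani et al. (2023), each constraint depends on the strategies of the rivals, so $G$ is the complete directed graph without loops.

**Corollary 1** *For this graph, every admissible game has a projected solution if and only if either $|U|\le1$, or $|U|=2$ and at least one of these two players cannot escape.*

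*Proof* If $|U|\le1$, then $G[U]$ has no cycle. If $|U|=2$, both players lie on its only cycle. If $|U|\ge3$, each player is avoided by a cycle formed by two others. □

**Example 2** Use the graph of Corollary 1, and give every player the sets $C$ and $D$ of Example 1. With two players, every admissible game has a projected solution. With three or more, some admissible game has none.

**Remark 4** If each $C_i$ is polyhedral or has $n_i\le2$, Proposition 1 shows that every player in $U$ can escape. Condition (b) then says that $G[U]$ has no cycle.

Theorem 6 in Castellani et al. (2023) is stated for upper semicontinuous losses. Its proof needs the Nikaido–Isoda function to be upper semicontinuous, and this function also contains the terms $-\theta_i$. The next example shows that upper semicontinuity of the losses is not enough.

**Example 3** Let $m=2$, $C_i=K_i(x)=[0,1]$, $\theta_1(x)=|x_1-x_2|$ and

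$$\theta_2(x)=\begin{cases}|x_2-1|&\text{if }x_1<1/2,\\ |x_2|+1&\text{if }x_1=1/2,\\ |x_2|&\text{if }x_1>1/2.\end{cases}$$

Both losses are upper semicontinuous, and convex in the player's own variable. Since $K$ is a self-map, projected solutions are classical equilibria. Player 1 requires $x_1=x_2$. Player 2 requires $x_2=1$ if $x_1<1/2$, and $x_2=0$ otherwise. No solution exists.

For continuous losses, that theorem is contained in the case of Corollary 1 where all $D_i$ are bounded. Theorem 3.5 in Calderón and Cotrina (2023) and Theorem 4.2 in Sultana and Valecha (2023) allow more general preferences than ours, but they require every constraint map to be continuous with bounded range. In their model $K_i$ may depend on all variables, so $G$ is complete with loops. For that graph, condition (b) of Theorem 5 says that $U$ is empty or consists of one player who cannot escape.
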